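# Recovery of unlabelled ranked evolutionary trees from small subsamples of their leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary trees are often inferred from a small random subsample of the available sequences and then read as a description of the whole collection. We ask how much of the full tree the subsample determines when nothing is assumed about the process that generated it. Suppose that each of $N$ leaves is retained with probability $p$, and that only the ranked shape of the retained leaves is observed. We show that the full ranked tree shape can be estimated consistently if and only if $p\log N\to\infty$. In the $\mathbf F$-matrix distances, the minimax relative error is then $N^{-(1+o(1))\gamma}$, where $\gamma=\frac12\min\{1,p/(1-p)\}$. In a distance that accounts at once for regrafted branches, displaced ranks and discordant triples of leaves, the error has exact order $1/(p\log N)+\log\log N/\log N$, and this order is attained in polynomial time. The $\mathbf F$-matrix estimator also applies to dated, serially sampled genealogies.

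## 1. Introduction

Rooted binary trees record the shared ancestry of viral genomes, tumour cells and species. The order of their branching events carries information about transmission, selection and diversification. The tree of interest is often much larger than any tree that can be inferred: a repository may hold hundreds of thousands of genomes from one epidemic, while a Bayesian analysis handles a few hundred. One therefore works with the tree of a subsample.

Kim et al. (2020) encoded unlabelled ranked trees as integer matrices, called $\mathbf F$-matrices, and defined distances between them. Samyak and Palacios (2021) used these distances to define Fréchet means and variances, and Fallesen et al. (2026) developed exact algorithms and tests of neutrality. In their analysis of SARS-CoV-2, Samyak and Palacios worked with random sets of 100 sequences. They asked when the tree of one such set represents the mean tree of all sets of that size. Behind this lies a larger question: what does the subsample say about the tree of all the sequences? A labelled tree cannot be recovered, since an unobserved label can be placed anywhere. In their unlabelled setting this obstacle disappears.

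Incomplete sampling is known to distort tree shape (Heath et al., 2008), and the usual corrections assume a birth–death model (Pybus and Harvey, 2000; Stadler, 2009). Model-free extrapolation is available for single numbers such as phylogenetic diversity (Chao et al., 2015). Related problems include estimating the size of a tree from sampled paths (Chierichetti et al., 2011) and reconstructing a tree from many independent traces (Davies et al., 2021).

The closest sharp results concern an urn of $N$ coloured balls. The number of colours can be estimated consistently exactly when $p\log N\to\infty$ (Valiant and Valiant, 2011; Wu and Yang, 2018), with optimal exponent $\gamma$ (Polyanskiy and Wu, 2019). Jana et al. (2020) estimate the histogram of colour frequencies with error $O(1/(p\log N))$. An urn corresponds to a single level of a tree. A ranked tree has $N$ nested levels, and the subsample does not reveal which of them it has seen.

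In this article, we show that the whole ranked tree shape can be recovered at the same threshold as one level. We determine the minimax exponent in the $\mathbf F$-matrix distances, and the minimax order in a distance that also compares local and global topology. We know of no earlier model-free consistency result for ranked tree shapes under subsampling.

Several of our tools are borrowed. The estimator of Section 4 extends the Poisson-smoothed version (Orlitsky et al., 2016) of the estimator of Good and Toulmin (1956). Its analysis parallels the three-lines argument of Polyanskiy et al. (2017). Chen et al. (2021) used analytic continuation in the deletion rate to count subwords. The passage from local counts to an edit distance is in the spirit of Newman and Sohler (2013). The analytic function in our lower bounds is a variant of those of Polyanskiy and Wu (2019) and Jana et al. (2020).

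In Section 2 we define the distances and the sampling model. Section 3 shows that subsample trees are always stable but can be badly biased. Section 4 gives a general method for removing the bias. The main theorems are in Section 5, and Section 6 discusses their limits. The longer proofs are in the appendix.

## 2. Preliminaries

A *ranked tree shape* $T\in\mathcal T_N$ is a rooted binary tree with $N$ unlabelled leaves whose internal nodes are numbered $1,\dots,N-1$, increasing away from the root. We write $L$ for the set of leaves, $L_v$ for the leaves at or below $v$, and $\pi(v)$ for the parent of $v$, with $\pi(1)=0$. A *cherry* is an internal node whose children are both leaves. A *caterpillar* is a tree with one cherry.

Deleting the nodes $1,\dots,j$ splits $L$ into $j+1$ sets, the *$j$-clades*. For $0\le i,j\le N-1$, let $F_{ij}$ be the number of sets that are both $i$-clades and $j$-clades. The entries with $1\le j\le i$ form the $\mathbf F$-matrix, which determines $T$. Note that
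$$F_{jj}=j+1,\qquad |F_{i+1,j}-F_{ij}|\le2,\qquad F_{ij}=F_{ji}.\tag{1}$$
Let $d_1,d_2,d_\infty$ be the entrywise $\ell^1,\ell^2,\ell^\infty$ distances between $\mathbf F$-matrices. Then $d_1/N^3\le d_2/N^2\le d_\infty/N\le1$.

These distances compare the lifetimes of branches. To compare the trees node by node we use a second distance.

**Definition 1** (Edit distance). Let $T,T'\in\mathcal T_N$, and let $\sigma$ be a bijection between their nodes that maps leaves to leaves. Put $\sigma(0)=0$, and call $v$ *regrafted* if $\sigma(\pi(v))\ne\pi'(\sigma(v))$. Define
$$e_1(\sigma)=\frac{\#\{\text{regrafted nodes}\}}N,\qquad e_2(\sigma)=\frac1{N^2}\sum_{k=1}^{N-1}|\sigma(k)-k|.$$
Let $e_3(\sigma)$ be the fraction of triples of leaves whose rooted topology is changed by $\sigma$. Then
$$d_e(T,T')=\min_\sigma\{e_1(\sigma)+e_2(\sigma)+e_3(\sigma)\}.$$

This is a metric bounded by 4. The first term measures local structure: the numbers of clades of any given shape in $T$ and $T'$ differ by at most $Ne_1$. The second measures timing. The third is the triples distance of Critchlow et al. (1996), which measures large-scale topology. One bijection must make all three small.

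For $A\subseteq L$, a *branch point* of $A$ is an internal node with a leaf of $A$ below each child. The induced tree $T|_A$ consists of $A$ and its branch points, with the inherited ancestry and order. Let $\kappa(j)$ be the number of branch points among $1,\dots,j$. The nonempty intersections of $A$ with the $j$-clades of $T$ are the $\kappa(j)$-clades of $T|_A$.

In our sampling model, $A$ contains each leaf independently with probability $p$. An estimator $\hat T\in\mathcal T_N$ is a possibly randomized function of $N$, $p$ and the ranked tree shape $S=T|_A$. In particular, $\kappa$ is not observed. We write
$$R_e=\inf_{\hat T}\max_{T\in\mathcal T_N}\mathbb E\,d_e(\hat T,T),$$
and define $R_1,R_2,R_\infty$ in the same way from the losses $d_1/N^3$, $d_2/N^2$ and $d_\infty/N$.

Throughout, $0<p\le p_0$ for a fixed $p_0<1$, and $p$ may depend on $N$. The letters $c,C$ denote positive constants depending only on $p_0$, and $N$ exceeds such a constant.

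## 3. Subsample summaries

For ranked tree shapes, the question about subsamples of equal size has a simple answer.

**Proposition 2.** Let $S$ be induced by $n\ge3$ uniformly chosen leaves of an arbitrary ranked tree, and let $\bar S$ minimize $\mathbb E\,d_2(S,\cdot)^2$ over $\mathcal T_n$. Then $\mathbb E\,d_2(S,\bar S)^2\le100n^3$.

*Proof.* Delete one leaf from $U\in\mathcal T_n$ to obtain $U'$. Then $|F_{ij}(U)-F_{\kappa(i)\kappa(j)}(U')|\le1$, and $\kappa(i)$ is within one of $\min(i,n-2)$. By (1), exchanging one sampled leaf for another therefore changes each entry by at most 10. Revealing the leaves one at a time gives a martingale with increments at most 10, so $\operatorname{Var}F_{ij}(S)\le100n$. If $S'$ is an independent copy of $S$, then
$$\mathbb E\,d_2(S,\bar S)^2\le\mathbb E\,d_2(S,S')^2=2\sum_{j\le i}\operatorname{Var}F_{ij}(S)\le100n^3.\qquad\square$$

Thus large subsamples always agree with each other, to relative error $O(n^{-1/2})$. They need not resemble $T$.

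Consider a *comb*. This is a path of $s=\lceil(N-1)/2\rceil$ internal nodes, ranked $1,\dots,s$, with a cherry attached to each of the first $N-1-s$ of them. All remaining children are leaves. For $j<s\le i$, the entry $F_{ij}$ counts those of the first $j$ cherries that have rank above $i$, so $F_{ij}\le N-i$.

A subsample of size $1\ll n\ll N$ is, with high probability, a caterpillar apart from $o(n)$ leaves. Hence $F_{ij}(S)=j+o(n)$ for all $j\le i$. After rescaling, the two matrices are a constant distance apart, and taking a Fréchet mean of many subsamples does not remove this bias.

## 4. Extrapolation

Let $f$ map subsets of $L$ to $\mathbb R^D$, with the $\ell^1$ norm. We wish to estimate $f(L)$. For complex $w\neq0$ put $z=1-1/w$, and define
$$G_A(w)=\sum_{B\subseteq A}w^{-|B|}z^{|A\setminus B|}f(B)=\sum_{k\ge0}c_k(A)\,w^{-k}.$$
For real $w\ge1$, this is the mean of $f$ when each leaf of $A$ is kept with probability $1/w$. Composing two thinnings gives
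$$G_L(1)=f(L),\qquad \mathbb E\,G_A(pw)=G_L(w).\tag{2}$$
The second identity holds for all $w\ne0$, since both sides are polynomials in $1/w$. For $\lambda>0$ and an integer $m\ge1$, set
$$\hat f=\sum_{k\ge0}c_k(A)\,p^{-k}\,\mathrm P\{\mathrm{Poisson}(\lambda)\ge k+m\}.\tag{3}$$

**Proposition 3.** Let $p\le\frac12$ and $\frac12\le a\le\frac34$, and let $\frac12<u\le1$. Suppose that, for all $A\subseteq L$ and $x\in A$,
$$\|G_L(w)\|\le b_0|w|^{m-1}\quad\text{on }\operatorname{Re}w=a,$$
$$\|G_A(w)-G_{A\setminus\{x\}}(w)\|\le b_1|w|^{m-1}\quad\text{on }\operatorname{Re}w=u.$$
Then $\|\mathbb E\hat f-f(L)\|\le2b_0e^{-(1-a)\lambda}$. Moreover, each coordinate of $\hat f$ differs from its mean by more than $tb\sqrt N$ with probability at most $2e^{-2t^2}$, where $b=b_1e^{\lambda(u/p-1)}/(2u-1)$.

*Proof.* For $r\ge1$, the residues of $e^{\lambda(w-1)}/\{w^r(w-1)\}$ at 0 and 1 add up to $\mathrm P\{\mathrm{Poisson}(\lambda)\ge r\}$. Hence
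$$\hat f=\frac1{2\pi i}\int_{\operatorname{Re}w=u/p}G_A(pw)\,\frac{e^{\lambda(w-1)}}{w^m(w-1)}\,dw.$$
Take expectations using (2), and move the line to $\operatorname{Re}w=a$. The pole at 1 contributes $f(L)$.

On a line $\operatorname{Re}w=h\ge\frac12$ with $h\ne1$ we have $|w|\ge|w-1|$, so $\int|w(w-1)|^{-1}|dw|\le\pi/|h-1|$. With $h=a$, this gives the bound on the bias. With $h=u/p$, for which $h-1\ge2u-1$, it shows that adding or removing one leaf changes $\hat f$ by at most $b$. The bounded differences inequality (McDiarmid, 1989) completes the proof. $\square$

## 5. Results

### 5.1 Recovery of the F-matrix

Let $\gamma=\frac12\min\{1,p/(1-p)\}$.

**Theorem 4.** The minimax risks satisfy
$$\frac{c\,N^{-\gamma}}{(1+p\log N)^3}\le R_1\le R_2\le R_\infty\le C\left(\frac{\log^5N}{N}\right)^{\gamma}.$$
In particular, all three equal $N^{-(1+o(1))\gamma}$ if $p\log N\to\infty$, and they stay bounded away from zero if $p\log N$ is bounded.

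The upper bound is proved in Appendix A and the lower bound in Appendix C.

The upper bound comes from a statement about genealogies, which may be heterochronous. Give every node, including the leaves, a time that increases away from the root. An *$s$-clade* is a set $L_v$ such that $v$ has time greater than $s$ and is either the root or has a parent with time at most $s$. Let $F(s,t)$ count the sets that are both $s$-clades and $t$-clades. This is the number of branches that survive from $s$ to $t$, and its diagonal is the lineages-through-time curve.

**Proposition 5.** There is an explicit symmetric function $H(s,t)$, computed from the $s$-clades and $t$-clades of the subsample, such that with probability at least $1-8N^{-2}$,
$$\sup_{s,t}|H(s,t)-F(s,t)|\le\varepsilon N,\qquad\text{where }\varepsilon=C\left(\frac{\log^5N}{N}\right)^\gamma.$$

The proof is in Appendix A. When no times are available, the diagonal of $H$ supplies a clock, because it estimates the rank in $T$ of each node of $S$.

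### 5.2 Recovery of the tree

**Theorem 6.** Let $r=\min\left\{1,\ \dfrac1{p\log N}+\dfrac{\log\log N}{\log N}\right\}$. Then
$$cr\le R_e\le Cr.$$
The upper bound is attained by Algorithm 1, which uses polynomially many arithmetic operations.

The upper bound is proved in Appendix B and the lower bound in Appendix C. The two terms of $r$ have different causes. The first reflects that the frequencies of clades with more than about $p\log N$ leaves cannot be resolved. The second reflects the number of ways to rank the unobserved nodes.

> **Algorithm 1.** Reconstruction of a ranked tree shape from $S$, $N$ and $p$.
>
> 1. Choose a scale $\ell$ of order $1/r$.
> 2. Estimate the rank in $T$ of each node of $S$, and group the nodes into $\ell$ epochs.
> 3. Choose $\ell$ leaves of $S$ at random. Group the nodes into regions according to where they attach to the tree of these leaves.
> 4. Use (3) to estimate the counts in $T$ of all small patterns, coloured by epoch and region.
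> 5. Convert the counts into a list of disjoint pieces. Attach each piece in its region, and rank its nodes by epoch.

### 5.3 Size of the subsample

**Corollary 6.1.** Suppose that $A$ is a uniformly chosen set of $n=n(N)$ leaves. For each of the four losses, the minimax risk tends to zero if and only if $n\log N/N\to\infty$.

*Proof.* A sample of size $n$ can be thinned to an independent sample with $p=n/(2N)$, except with probability $e^{-cn}$. Conversely, suppose that $n\le KN/\log N$ along a subsequence. An independent sample with $p=2K/\log N$ can then be thinned to size $n$ with probability tending to one. The losses are bounded, so Theorems 4 and 6 apply. $\square$

**Corollary 6.2.** Let $\bar T_N$ be a $d_2$ Fréchet mean of the subsamples of size $N$ from any ranked tree with at least $N$ leaves. If $n\le N$ and $n\log N/N\to\infty$, one subsample of size $n$ yields an estimator with $\mathbb E\,d_2(\hat T,\bar T_N)/N^2\to0$, uniformly in the tree.

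*Proof.* Draw the subsample of size $n$ from one of size $N$. Apply Corollary 6.1 to the pair and Proposition 2 to the larger subsample. $\square$

## 6. Discussion

A vanishing fraction of the leaves determines the ranked tree shape up to vanishing relative error. The gain is only logarithmic, however, and the lower bounds are also a warning. Several independent subsamples are no more informative than their union. In the worst case, conclusions about a tree much more than $\log n$ times larger than the sample must therefore come from a model.

We have assumed that the tree of the subsample is known exactly. The effect of phylogenetic error remains to be studied. We have not optimized constants, and a logarithmic gap remains in Theorem 4. The matrix estimate in that theorem is explicit, but we do not claim an efficient method for its final projection onto $\mathcal T_N$. Theorem 6 is proved for isochronous binary trees, and its extension to multifurcating trees and networks is open.

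## Appendix A. Proof of Proposition 5 and of the upper bound in Theorem 4

For all upper bounds we may assume $p\le\frac12$, by thinning the sample further. We use repeatedly that
$$|z|^2=1-\frac{2\operatorname{Re}w-1}{|w|^2}.\tag{4}$$

*Proof of Proposition 5.* Fix $s\le t$. Let $X$ range over the $s$-clades and $Y$ over the $t$-clades. Each $Y$ lies in exactly one $X$. Let $f(B)$ count the pairs $Y\subseteq X$ with $\emptyset\ne B\cap X\subseteq Y$. Then $f(L)=F(s,t)$, and
$$G_A(w)=\sum_X\sum_{Y\subseteq X}\bigl(1-z^{|A\cap Y|}\bigr)\,z^{|A\cap(X\setminus Y)|}.\tag{5}$$
Clades that miss $A$ contribute nothing, so (5) depends only on the $s$-clades and $t$-clades of the subsample.

We apply Proposition 3 with $m=2$, $a=\frac12$ and $2u-1=\eta=1/\log N$. On $\operatorname{Re}w=\frac12$ we have $|z|=1$, so $|G_L(w)|\le2N$. We may therefore take $b_0=4N$.

Now let $\operatorname{Re}w=u$, and consider the inner sum for one $X$, with $k=|A\cap X|$. At most one $Y$ has $|A\cap Y|>k/2$, and its term has modulus at most 2. For the other terms use $|1-z^j|\le j/|w|$. By (4), the inner sum has modulus at most
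$$2+\frac{k}{|w|}|z|^{k/2}\le2+\frac k{|w|}\exp\Bigl(-\frac{k\eta}{4|w|^2}\Bigr)\le\frac{6|w|}\eta.$$
Deleting a leaf affects at most one inner sum, so we may take $b_1=12/\eta$.

Choose $\lambda=2\gamma\log(N/\log^5N)$. Then
$$\lambda(u/p-\tfrac12)\le\tfrac12\log(N/\log^5N)+1,$$
so $b\le Ce^{-\lambda/2}\sqrt{N/\log N}$. The bias is at most $8Ne^{-\lambda/2}$. Except with probability $2N^{-4}$, the deviation from the mean is at most $b\sqrt{2N\log N}\le CNe^{-\lambda/2}$. There are at most $4N^2$ distinct functions $f$. Taking $H(s,t)=\hat f$ proves the proposition. $\square$

*Proof of the upper bound in Theorem 4.* Give node $k$ time $k$, and give the leaves time $N$. Then $H(j,i)=H^S_{\kappa(i)\kappa(j)}$ for a symmetric matrix $H^S$ computed from $S$ alone.

Let $\hat\kappa(j)$ be an index $h$ minimizing $|H^S_{hh}-(j+1)|$. The map $\kappa$ takes every value that indexes $H^S$, so $\hat\kappa(j)=\kappa(j^*)$ for some $j^*$. On the event of Proposition 5, comparison with $h=\kappa(j)$ shows that $H^S_{\hat\kappa(j)\hat\kappa(j)}$ is within $\varepsilon N$ of $j+1$. It is also within $\varepsilon N$ of $F_{j^*j^*}=j^*+1$. Hence
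$$|j^*-j|\le2\varepsilon N\quad\text{for all }j.\tag{6}$$
Put $\hat F_{ij}=H^S_{\hat\kappa(i)\hat\kappa(j)}$. By (1) and (6),
$$|\hat F_{ij}-F_{ij}|\le\varepsilon N+|F_{i^*j^*}-F_{ij}|\le9\varepsilon N.$$
A tree whose $\mathbf F$-matrix is nearest to $\hat F$ in the maximum norm is then within $18\varepsilon N$ of $T$. The exceptional event adds at most $8N^{-2}$ to the risk. $\square$

## Appendix B. Proof of the upper bound in Theorem 6

Let
$$\ell=\bigl\lfloor c_1\min\{p\log N,\ \log N/\log\log N\}\bigr\rfloor,$$
where $c_1$ is a small constant. We show that the risk is $O(1/\ell)$. We may assume $\ell\ge2$, since otherwise $r\ge c$ and the bound is trivial.

Except with probability $O(1/N)$, we have $|A|\ge\ell$ and (6) holds. Also $\varepsilon\le CN^{-p/4}\le C/\ell$.

### B.1 Colours

Put $j_h=\lfloor hN/\ell\rfloor^*$ for $1\le h<\ell$. The *epoch* of an internal node $k$ is $\#\{h:j_h<k\}$. By (6), each epoch is an interval of $O(N/\ell)$ ranks. If $k$ is a branch point of $A$, then $j_h<k$ exactly when $\kappa(j_h)<\kappa(k)$. Both of these last quantities are known, so the epochs of the nodes of $S$ are observed.

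Choose a uniform $\ell$-subset $M$ of $A$. Given $|A|\ge\ell$, it is a uniform $\ell$-subset of $L$. Call $T|_M$ the *skeleton*, and give it an extra edge above its root. The *region* of a node $k$ is $L_v\cap M$, where $v$ is the lowest node at or above $k$ for which this set is nonempty. Thus the region specifies the skeleton edge to which $k$ is attached. The regions of the nodes of $S$ are observed. We use three facts.

1. A node and its parent have the same region unless the parent is a branch point of $M$.
2. The topology of three leaves outside $M$ in distinct regions is determined by the skeleton and their regions.
3. The expected fraction of pairs of leaves that share a region is $O(1/\ell)$.

The first two are immediate. For the third, take a uniform pair $x,x'$, which misses $M$ with probability $1-O(\ell/N)$. If they share a region, then in the tree induced by $M\cup\{x,x'\}$ they are siblings, or one is the sibling of the other's parent. At most $2(\ell+2)$ pairs in that tree are so related. By exchangeability, $\{x,x'\}$ is a uniform pair among its $\ell+2$ leaves.

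The *colour* of an internal node is its epoch together with its region. There are at most $2\ell^2$ colours. The colouring is determined by $(j_h)$ and $M$, so there are at most $N^{2\ell}$ possible colourings of $T$. Induced trees inherit their colours from $T$.

### B.2 Estimation of pattern counts

For a proper descendant $y$ of $v$, the *segment* $(v,y)$ is the clade of $v$ with the clade of $y$ replaced by a *hole*. It has $|L_v\setminus L_y|$ leaves and the same number of internal nodes. The *type* of a clade or segment is its isomorphism class as a coloured rooted tree.

Fix a colouring. Let $f(B)$ list the numbers of clades and segments of $T|_B$ of each type with at most $3\ell$ leaves. For small $c_1$, the dimension satisfies $D\le(C\ell^2)^{3\ell}\le N^{1/10}$.

We claim that, for $\frac34\le\operatorname{Re}w\le1$,
$$\|G_L(w)\|\le C^\ell N|w|^{3\ell+7},\qquad\|G_A(w)-G_{A\setminus\{x\}}(w)\|\le C^\ell|w|^{3\ell+7}.\tag{7}$$

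To prove this, fix any $A$, and let all nodes and sets $L_v$ refer to $U=T|_A$. For $B\subseteq A$, assign a segment $(v,y')$ of $U|_B$ to the pair $(v,y)$ defined as follows: $y$ is the node of $U$ that lies at or above $y'$ and directly below the parent of $y'$ in $U|_B$.

The pair $(v,y)$ receives a segment exactly when $B$ meets $L_y$ and both $v$ and $\pi(y)$ are branch points of $B$. Given that $B$ meets $L_y$, this condition and the type of the segment depend only on $B\cap(L_v\setminus L_y)$. Therefore
$$f(B)=\sum_vg_v(B\cap L_v)+\sum_{(v,y)}g_{vy}\bigl(B\cap(L_v\setminus L_y)\bigr)\,\mathbf 1\{B\cap L_y\ne\emptyset\}.\tag{8}$$
Here each $g$ is zero or a coordinate vector, and vanishes on sets of more than $3\ell$ leaves.

Call $L_v$, respectively $L_v\setminus L_y$, the *window* of a term. A term with a window of size $s$ contributes to $G_A$ a vector of norm at most
$$\beta_s=\sum_{k\le3\ell}\binom sk|w|^{-k}|z|^{s-k}.$$
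For a segment, this vector is multiplied by $1-z^{|L_y|}$, which has modulus at most 2. By (4), $1-|z|\ge1/(4|w|^2)$. Hence
$$\Sigma:=\sum_{s\ge0}(s+1)^2\beta_s\le\sum_{k\le3\ell}\frac{(k+1)(k+2)}{|w|^k(1-|z|)^{k+3}}\le C^\ell|w|^{3\ell+6}.$$
For given $y$ and $s$ there is at most one $v$. So for each $s$ there are at most $2N$ terms of each kind, which proves the first bound in (7).

Deleting $x$ affects two classes of terms.

- *The window contains $x$.* Let its size be $s$. There is at most one such clade. For a segment, $v$ is one of the $s$ lowest proper ancestors of $x$. Given $v$, the possible sets $L_y$ are disjoint and have size $|L_v|-s$, so there are at most $s+1$ of them. Each term changes by at most $2(\beta_s+\beta_{s-1})$, for a total of at most $C\Sigma$.
- *The hole contains $x$.* The factor $1-z^{|L_y|}$ changes by $|z|^{|L_y|-1}/|w|$ in modulus. The sets $L_y$ containing $x$ have distinct sizes, so the total is at most $\Sigma/\{|w|(1-|z|)\}\le4|w|\Sigma$.

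This proves (7).

Apply Proposition 3 with $m=3\ell+8$, $a=\frac34$, $u=1$ and $\lambda=\frac p4\log N$. For small $c_1$, the bias is at most $C^\ell N^{1-p/16}\le Ne^{-\ell}$, and $b\le C^\ell N^{1/4}\le N^{0.26}$.

Take $t=\log N$, and use a union bound over all coordinates and all $N^{2\ell}$ colourings. Except with probability $O(1/N)$, the deviation from the mean has norm at most $DN^{0.76}\log N\le N^{0.9}\le Ne^{-\ell}$ for every colouring. In particular, for the colouring of B.1,
$$\|\hat f-f(L)\|\le2Ne^{-\ell}.\tag{9}$$

### B.3 Decomposition into pieces

We show that $T$ has a decomposition into small pieces whose counts are nearly a fixed linear function of $f(L)$.

Call a node *large* if it has more than $\ell$ leaves below it, and *small* otherwise. A large node with zero, one or two large children is a *tip*, a *link* or a *fork*, respectively. There are at most $N/\ell$ tips and fewer forks. The links form at most $2N/\ell$ maximal paths, which we call *chains*.

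The clade of each tip will be a piece. The counts of these pieces are coordinates of $f(L)$.

To each link associate a *letter*, consisting of its colour and the type of the clade of its small child. The *weight* of the letter is the number of leaves in that clade. Each chain is then a word. For a word $\omega$ of weight at most $2\ell$, let $Z_\omega$ be its number of occurrences in the chains.

An occurrence is the same as a segment $(v,y)$ of the corresponding type with $y$ large. If $y$ is small instead, the segment is determined by the clade of $v$, which has at most $3\ell$ leaves, and by one of fewer than $6\ell$ choices of $y$ in it. Subtracting these segments expresses $Z$ as a fixed linear function of $f(L)$, with $\ell^1$ operator norm at most $6\ell+1$.

Using at most $\sqrt N$ cuts, split the chains into *strings* of weight at most $2\sqrt N$. This changes $Z$ to a vector $Z'$ with $\|Z-Z'\|\le4\ell^2\sqrt N$.

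In each string, lay out the letters as consecutive blocks of integers, with lengths equal to their weights. Choose a uniform residue modulo $\ell$, independently for each string. Cut after every letter whose block contains that residue. The resulting segments are the remaining pieces.

An occurrence of $\omega$ stays uncut with probability $(1-h_\omega/\ell)_+$, where $h_\omega$ is the weight of $\omega$ without its last letter. So every piece has at most $2\ell$ leaves. A string of weight $s$ gives at most $s/\ell+2$ pieces, so there are $O(N/\ell)$ pieces in all. Together they contain each node other than the forks exactly once.

Put $W_\omega=(1-h_\omega/\ell)_+Z'_\omega$, with $W_\omega=0$ for words of weight above $2\ell$. An uncut occurrence is a piece exactly when it has no uncut extension on either side. Hence the expected number of pieces equal to $\omega$ is
$$W_\omega-\sum_\alpha W_{\alpha\omega}-\sum_{\alpha'}W_{\omega\alpha'}+\sum_{\alpha,\alpha'}W_{\alpha\omega\alpha'},$$
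where $\alpha,\alpha'$ range over letters. This linear function of $Z'$ has norm at most 4.

The strings are cut independently, so each count has variance at most $\sum s^2\le2N^{3/2}$. Some choice of residues therefore puts the vector of counts within $\sqrt2DN^{3/4}$ of its mean. Fix this choice, and let $\Phi$ be the vector of counts of all pieces.

We have obtained an explicit linear map $\Psi$, independent of $T$ and of norm $O(\ell)$, with $\|\Phi-\Psi f(L)\|\le N^{0.9}$. By (9),
$$\|\Phi-\Psi\hat f\|\le CN/\ell^2.\tag{10}$$

### B.4 Assembly

Round each coordinate of $\Psi\hat f$ to the nearest integer in $[0,N]$. This at most doubles the error in (10).

Discard the types in which the epoch decreases from a node to a child, since these do not occur in $T$. Also discard the types that contain two regions. By fact 1, fewer than $\ell$ pieces of $T$ are of this kind. The resulting list differs from the pieces of $T$ by $O(N/\ell^2)$ pieces, and hence by $O(N/\ell)$ nodes.

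Build $\hat T$ as follows.

1. Start with a copy of the skeleton, which is known from $S$.
2. For each piece in the list, subdivide the skeleton edge of its region and hang the piece from the new node. Fill any hole with a leaf.
3. Remove pieces, with their attaching nodes, until there are at most $N$ leaves. Then add pendant leaves above the root until there are exactly $N$.
4. Give the first ranks to the internal nodes outside the pieces. Rank the others by epoch. In both cases respect ancestry.

Step 3 removes or adds $O(N/\ell)$ nodes, and there are $O(N/\ell)$ nodes outside the pieces.

Pair as many pieces of $T$ as possible with identical pieces of $\hat T$, and match their nodes. This leaves $O(N/\ell)$ nodes unmatched. Extend the matching arbitrarily to a bijection $\sigma$ that maps leaves to leaves.

- Only unmatched nodes and roots of pieces can be regrafted. Thus $e_1=O(1/\ell)$.
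- For each $h$, the number of ranks preceding epoch $h$ differs by $O(N/\ell)$ between the two trees, and each epoch has $O(N/\ell)$ nodes. A matched node therefore moves by $O(N/\ell)$ ranks. An unmatched node moves by at most $N$. Thus $e_2=O(1/\ell)$.
- By fact 1, a matched leaf outside $M$ is attached to the same skeleton edge in both trees. By facts 2 and 3, the expected contribution of $e_3$ is $O(1/\ell)$.

The exceptional events contribute $O(1/N)$, so $\mathbb E\,d_e(\hat T,T)=O(1/\ell)$.

Finally, (5) and (8) have polynomially many terms. For each window, the number of subsets that induce each type is found by a recursion from the leaves to the root over at most $D$ types. The estimator thus uses polynomially many arithmetic operations and Poisson tail probabilities. $\square$

## Appendix C. Proof of the lower bounds in Theorems 4 and 6

### C.1 The comb prior

Take the comb of Section 3, with $k=N-1-s$ cherries, and rank its cherries in uniformly random order. Call a cherry *hidden* unless both of its leaves are sampled.

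Reveal $A$ and the ranks of the cherries that are not hidden. This determines $S$, so we may regard $\hat T$ as fixed. The hidden cherries occupy the remaining ranks in uniformly random order. Each cherry is hidden independently with probability $1-p^2$. With probability tending to one, the number $h$ of hidden cherries is therefore at least $c_0N$, where $c_0>0$ depends only on $p_0$.

*The bound $R_1\ge cN^{-1/2}$.* With probability tending to one, there are at least $cN$ hidden cherries in the first quarter, and at least $cN$ in the last half, of the positions along the comb. The same holds for their ranks.

Suppose that $j$ and $i-s$ lie in $[k/4,k/2]$. Then $F_{ij}$ is a known integer plus a hypergeometric variable of variance at least $cN$. Its point masses are at most $C/\sqrt N$, so any estimate of it has mean absolute error at least $c\sqrt N$. Summing over these entries proves the bound.

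*The bound $R_e\ge c\log\log N/\log N$.* Let $\rho=\frac12c_0\log\log N/\log N$, and suppose that $d_e(T,\hat T)\le\rho$. The optimal bijection gives a map $\varphi$ from the internal positions of the comb to the nodes of $\hat T$, with at most $\rho N$ regrafted nodes.

There are at most $4^NN^{\rho N}$ such maps. Indeed, choose the regrafted nodes and their images. Every other node is then sent to one of at most two children of the image of its parent.

For fixed $\varphi$, the vector of hidden ranks must lie within $\ell^1$ distance $\rho N^2$ of a given integer vector. This has probability at most
$$\frac{2^h}{h!}\binom{\lfloor\rho N^2\rfloor+h}{h}\le(C\rho)^{h}.$$
Hence the conditional probability that $d_e(T,\hat T)\le\rho$ is at most
$$4^NN^{\rho N}(C\rho)^{c_0N}=\exp\{-(\tfrac12c_0-o(1))N\log\log N\},$$
which tends to zero.

### C.2 The cluster prior

From now on $p\le\frac12$. Let $\nu$ be a distribution on $\{0,1,\dots\}$. Let $K$ be an integer such that $K$ times the mean of $\nu$ is at most $\delta N$, where $\delta$ is a small constant.

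Draw independent sizes $a_1,\dots,a_K$ from $\nu$, and put $Q=\sum a_i$. If $Q>N/4$, which has probability at most $4\delta$, take any fixed tree. Otherwise, divide the leaves into *ordinary* clusters of these sizes and one *extra* cluster of size $N-Q$.

Give the leaves independent uniform variables $\xi_x\in(0,1)$. Going backwards in time:

1. Two leaves of an ordinary cluster coalesce at time $\max(\xi_x,\xi_{x'})$.
2. Two leaves of the extra cluster coalesce at time $1+\max(\xi_x,\xi_{x'})$.
3. After time 2, the nonempty clusters follow Kingman's coalescent.

Each cluster with at least two leaves is a caterpillar. Write $\tilde\nu$ for the law of $\mathrm{Bin}(a,p)$ when $a\sim\nu$, and extend this notation linearly to signed sequences.

**Proposition 7.** For two such priors $\nu_\pm$ with the same $K$, the total variation distance between the laws of $S$ is at most
$$\mathrm{TV}(\tilde\nu_+^{\otimes K},\tilde\nu_-^{\otimes K})+C\sqrt\delta+CN^{-1/2}.$$

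*Proof.* The construction is consistent under restriction to a subset of the leaves. So on $Q\le N/4$, the conditional law of $S$ depends only on the sample counts $x_1,\dots,x_K$ of the ordinary clusters and $x_0$ of the extra cluster.

Put $\hat Q=\min\{\lfloor\sum_{i\ge1}x_i/p\rfloor,\lfloor N/4\rfloor\}$. Then
$$\mathbb E\bigl[|\hat Q-Q|;\,Q\le N/4\bigr]\le1+\sqrt{\delta N/p}.$$
For $n\ge N/2$, the distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n+1,p)$ is $p$ times the largest point mass of the former. This is at most $C\sqrt{p/N}$.

We may therefore replace $x_0\sim\mathrm{Bin}(N-Q,p)$ by a $\mathrm{Bin}(N-\hat Q,p)$ variable, at a cost of $C\sqrt\delta+CN^{-1/2}$. After this replacement, $S$ is generated from $x_1,\dots,x_K$ by the same rule under both priors. $\square$

We use Le Cam's argument in the following form. Suppose that the two laws of $S$ are within $\frac12$ in total variation. Suppose also that the priors give probability at least $0.9$ to two sets of trees at distance at least $d$. Then the minimax risk is at least $cd$.

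### C.3 A sequence that thinning nearly erases

Define the real sequence $(\Delta_a)$ by
$$\Delta(z)=\sum_{a\ge0}\Delta_az^a=(1-z)^m\exp\{-\lambda/(1-z)\}.$$
For integers $j\ge0$ and $m\ge2j+2$, and for $0<\eta\le\frac14$, we claim that
$$\sum_a(a+1)^j|\Delta_a|\le2\cdot4^m\,j!\,\eta^{-j-1}e^{-\lambda(1/2-\eta)}.\tag{11}$$

The function $\Delta$ is continuous on the closed unit disc. In Cauchy's formula on the unit circle, substitute $z=1-1/w$, and move the line from $\operatorname{Re}w=\frac12$ to $\operatorname{Re}w=\frac12-\eta$. This gives
$$|\Delta_a|\le\frac{e^{-\lambda(1/2-\eta)}}{2\pi}\int|w|^{-m-2}|z|^{-a-1}\,|dw|.$$
On the new line, $|w|\ge\frac14$, and (4) gives $1-|z|^{-1}\ge\eta/(9|w|^2)$. Thus
$$\sum_a(a+1)^j|z|^{-a-1}\le j!\,(9|w|^2/\eta)^{j+1}.$$
Since $\int|w|^{-2}|dw|\le4\pi$, the bound (11) follows.

We have $\sum\Delta_a=0$ and $\Delta_0=e^{-\lambda}$. The generating function of $\tilde\Delta$ is $\Delta(1-p+pz)$. Hence $\tilde\Delta$ is $p^m$ times the same sequence with $\lambda$ replaced by $\lambda/p$.

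### C.4 The lower bound in Theorem 4

Take $m=6$ and $\lambda=4+2\gamma\log N$. Apply (11) with $j=2$, first with $\eta=1/\lambda$ and then with $\eta=p/\lambda$. This gives
$$\sum_a(a+1)^2|\Delta_a|\le C\lambda^3e^{-\lambda/2},\qquad\sum_x(x+1)^2|\tilde\Delta_x|\le Cp^3\lambda^3e^{-\lambda/(2p)}.$$
Choose $\theta=c\lambda^{-3}e^{\lambda/2}$ so that $\theta$ times the first sum is at most $\frac14$. Let $\nu_\pm$ put mass
$$\theta(|\Delta_a|\pm\Delta_a)+\tfrac18(a+1)^{-3}$$
at each $a$, and put the remaining mass at 1. The remaining mass is the same for both signs and exceeds $\frac12$. Both means are at most 2, so we take $K=\lfloor\delta N/2\rfloor$.

*The priors are hard to distinguish.* Let $\tau$ be the time of success number $x+1$ in trials with success probability $p$. By Jensen's inequality,
$$\tilde\nu_\pm(x)=p^{-1}\,\mathbb E\,\nu_\pm(\tau-1)\ge\tfrac18p^2(x+1)^{-3}.$$
Consequently,
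$$\chi^2(\tilde\nu_+\,\|\,\tilde\nu_-)\le32\theta^2p^{-2}\Bigl(\sum_x(x+1)^2|\tilde\Delta_x|\Bigr)^2\le Ce^{\lambda-\lambda/p}\le C/N.$$
By Pinsker's inequality and Proposition 7, the laws of $S$ are within $\frac12$ when $\delta$ is small. Fix such a $\delta$.

*The trees are far apart.* We have
$$g:=\nu_+(0)-\nu_-(0)=2\theta e^{-\lambda}\ge c(1+p\log N)^{-3}N^{-\gamma}.$$
Let $J\sim\mathrm{Bin}(K,1-\nu_\pm(0))$ be the number of nonempty ordinary clusters. The Kingman part of the tree has ranks $1,\dots,J$. The extra cluster has the next ranks, which include all of $[N/3,N/2]$. For $i$ in this interval and $j\le J$, the entry $F_{ij}$ is therefore within one of the entry $(J,j)$ of the Kingman part.

That entry has mean $j(j+1)/J$ and variance
$$\frac{j(j+1)(J-j)(J-j-1)}{J^2(J-1)}\le J$$
(Janson and Kersting, 2011; Samyak and Palacios, 2021).

Let $V(T)$ be the average of $F_{ij}$ over $N/3\le i\le N/2$ and $K/8\le j\le K/4$. Let $v$ be the average of $j(j+1)$ over this range, so that $v$ has order $N^2$. Apply Chebyshev's inequality to $J$, and then to $V(T)$ given the cluster sizes. With probability at least $0.9$,
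$$\Bigl|V(T)-\frac{v}{K(1-\nu_\pm(0))}\Bigr|\le C\sqrt N.$$
The two centres differ by at least $cgN$. Also $d_1(T,T')\ge cN^2|V(T)-V(T')|$.

If $g\ge C/\sqrt N$ for a sufficiently large $C$, Le Cam's argument gives $R_1\ge cg$. Otherwise the same conclusion follows from the bound $R_1\ge cN^{-1/2}$ of C.1. That bound also covers $p>\frac12$, where $\gamma=\frac12$. This completes the proof of Theorem 4. $\square$

### C.5 The lower bound in Theorem 6

By C.1, it remains to show that $R_e\ge c\min\{1,1/(p\log N)\}$ when $p\le\frac14$.

Take $\lambda=j=\lceil8p\log N\rceil$, $m=2j+2$ and $\eta=\frac14$. Then
$$\mu:=\sum_a|\Delta_a|\ge|\Delta(-1)|=2^me^{-j/2}\ge1.$$
Define $\nu_\pm(a+2)=(|\Delta_a|\pm\Delta_a)/\mu$. These are probability distributions with disjoint supports in $\{2,3,\dots\}$. By (11) and Jensen's inequality, their means are at most $2+2(C^jj!)^{1/j}\le Cj$. We may thus take $K=\lfloor c\delta N/j\rfloor$.

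Shifting by two and then thinning convolves $\tilde\Delta$ with a probability distribution, which does not increase its norm. So (11), with exponent zero and $\lambda/p$ in place of $\lambda$, gives
$$\|\tilde\nu_+-\tilde\nu_-\|\le2\|\tilde\Delta\|\le16(4p)^me^{-j/(4p)}\le16N^{-2}.$$
By Proposition 7, the laws of $S$ are within $\frac12$ for small $\delta$.

Let $T$ and $T'$ come from the two priors, each with $Q\le N/4$. All clusters have at least two leaves. Hence the maximal caterpillar clades are exactly the clusters, and the root of each has an internal sibling. None of the $K$ ordinary clusters of $T$ has the size of a cluster of $T'$.

Consider any bijection $\sigma$ as in Definition 1. If neither a node of a cluster nor the sibling of its root is regrafted, then $\sigma$ maps that cluster onto a maximal caterpillar clade of the same size. For an ordinary cluster of $T$ this is impossible. Each regrafted node accounts for at most two clusters, so $d_e(T,T')\ge K/(2N)\ge c/j$.

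Le Cam's argument gives $R_e\ge c/j$, which completes the proof of Theorem 6. $\square$
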